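# Paying for the dimension once: optimal sparse stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage mirror descent recovers an $s$-sparse solution of a stochastic optimization problem in dimension $N$ at a linear rate, until the noise level is reached. Existing methods spend order $s\log N$ oracle calls on every halving of the error, so accuracy $\varepsilon$ costs $s\log N\cdot\log(1/\varepsilon)$. We show that this product can be replaced by a sum. Assuming only second moments of the gradients, our one-pass procedure reaches accuracy $\varepsilon$ with probability $1-\delta$ using order $s(\log(eN/s)+\log(1/\varepsilon)+\log(1/\delta))$ calls, plus the usual statistical term. After a burn-in, the linear rate is therefore free of both the dimension and the confidence level. The guarantee also covers low-rank matrices. A matching lower bound determines the oracle complexity of the sparse problem up to universal constants.

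## 1 Introduction

Many learning tasks ask for a sparse parameter $x^*\in\mathbb R^N$ when the data arrive as a stream. In the stochastic approximation model, the learner chooses a point $x$ and receives a random vector $g(x;z)$ whose mean is the gradient of the risk at $x$. Suppose that:

- $x^*$ has at most $s$ nonzero entries and lies within distance $R$ of a known point;
- the risk grows quadratically around $x^*$, with modulus $\kappa$;
- $\mathbb E\|g(x;z)\|_\infty^2$ is at most $\nu$ times the excess risk, plus a constant $\sigma^2$.

Sparse regression with bounded features is the basic example.

The standard method runs mirror descent in the $\ell_1$ geometry until the error is halved, keeps the $s$ largest entries, and restarts. To reach Euclidean error $\varepsilon$ with constant probability, it uses on the order of
$$
\frac{s\nu}{\kappa}\,\log N\,\log\frac R\varepsilon+\frac{s\sigma^2\log N}{\kappa^2\varepsilon^2} \tag{1}
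$$
calls [14]. The second term is the familiar statistical rate. The first dominates when the noise at the solution is small, and it has no such justification. Describing $x^*$ to accuracy $\varepsilon$ takes only about $s\log(eN/s)+s\log(R/\varepsilon)$ bits. Must a first-order learner nevertheless pay $\log N$ for every bit of precision? We prove that it need not.

**Review of related work.** Multistage methods attaining the fast statistical rate were given by Agarwal, Negahban and Wainwright [1] and by Gaillard and Wintenberger [9], with stages of order $s^2\log N$ calls. The closest work to ours is that of Juditsky, Kulunchakov and Tsyntseus [14]. They use the noise model above, shorten the stages to order $s\log N$, and obtain (1) for sparse vectors and low-rank matrices. They reach confidence $1-\delta$ by aggregating independent runs, which multiplies (1) by $\log(1/\delta)$.

Later work gives large-deviation bounds under sub-Gaussian noise [12] and accelerated mini-batch variants [13]. In these methods each stage still takes at least order $s\log N$ samples. To our knowledge, neither a better bound nor a lower bound explaining the product was known.

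For linear models, methods that store the data can avoid a dependence of the sample size on $R/\varepsilon$ [4, 15]. They do so by repeatedly revisiting the same observations, which does not reduce the number of gradient evaluations.

Several of our tools have precedents. Truncating gradients at a level tied to the sample size and the confidence follows Catoni [6], Holland and Ikeda [10], and Nazin et al. [16]. Our stopping test is an accuracy certificate in the sense of [16, 18]. Treating an estimated support differently from its complement appears in [22]. Charging work to entries according to their magnitude is used in the analysis of greedy pursuit [17, 23]. Our repair of wrong decisions is related to backtracking in noisy search [8].

**Our contributions.** Write $\Lambda=\log(eN/s)$ and
$$
n^*=\frac{s\nu}{\kappa}\Big(\Lambda+\log\frac R\varepsilon+\log\frac1\delta\Big)+\frac{s\sigma^2}{\kappa^2\varepsilon^2}\Big(\Lambda+\log\frac1\delta\Big). \tag{2}
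$$

- We give a one-pass procedure that attains error $\varepsilon$ with probability $1-\delta$ using $O(n^*)$ calls. It applies to sparse vectors and low-rank matrices. It needs no convexity, no light tails, and no lower bound on the nonzero entries of $x^*$.
- We show that every algorithm needs $\Omega(n^*)$ calls, already for sparse vectors and a quadratic risk.
- We deduce that a sparse solution of a bounded linear system with a restricted isometry property can be found to inverse-polynomial accuracy with $O(s\log N)$ row accesses.

**Content overview.** Section 2 describes the procedure and Section 3 states its guarantees. Section 4 gives two applications, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Certified mirror descent

### 2.1 Why should the logarithms add?

Take $\nu\asymp\kappa$ and $\sigma=0$ for this informal discussion. Halving the error of a sparse estimate involves two jobs. One is to refine the entries already in its support, which takes order $s$ Euclidean gradient steps. The other is to locate missing entries. If about $k$ of them matter at the current accuracy, this takes order $k\log N$ steps in the $\ell_1$ geometry.

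The usual restart scheme budgets for $k=s$ at every stage. A fixed signal cannot be this hard at every scale. Entries far above the current resolution have mostly been found, and entries far below it do not yet matter. Lemma 1 turns this into the statement that the relevant values of $k$ sum to $O(s)$ over all stages.

The difficulty is that these values are unknown, so the learner must decide from gradients alone when a stage is finished. A short stage can make this decision only with constant confidence. We therefore need both a stopping test and a cheap way to repair its mistakes.

### 2.2 Outline of proposed procedure

The parameter space is either $\mathbb R^N$ or $\mathbb R^{N_1\times N_2}$, with $N=\min(N_1,N_2)$ in the second case. For matrices, $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values, and "$s$-sparse" means rank at most $s$. Vectors are treated as diagonal matrices. We write $[x]_s$ for a nearest $s$-sparse point to $x$ in $\|\cdot\|_2$. Fix $1\le s\le N$ and put
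$$
\gamma=2^{-24},\qquad q=2\Lambda,\qquad p=q/(q-1).
$$

The basic routine is $\mathrm{Trial}(v,r,j)$. Its inputs are an $s$-sparse center $v$, a scale $r>0$, and an integer budget $j\ge1$. It sets
$$
k=s\min\{1,j/\Lambda\},\qquad \rho=r\sqrt{k/s},
$$
$$
m=\Big\lceil\frac{js}{\gamma^2}\Big(\frac\nu\kappa+\frac{\sigma^2}{\kappa^2\rho^2}\Big)\Big\rceil,\qquad B=\frac{\gamma\kappa\rho m}{j\sqrt s},\qquad \eta=\frac{\rho\sqrt s}{B}. \tag{3}
$$

Let $\Pi_L$ and $\Pi_R$ be the orthogonal projections onto the column and row spaces of $v$. Define $P^\perp h=(I-\Pi_L)h(I-\Pi_R)$ and $Ph=h-P^\perp h$. For vectors, $P$ is restriction to the support of $v$. The trial uses the norm and regularizer
$$
|h|=\max\big\{\|Ph\|_2,\ k^{1/q-1/2}\|P^\perp h\|_p\big\},\qquad
\omega(h)=2s\|Ph\|_2^2+(q-1)N^{2/q}\|P^\perp h\|_p^2 .
$$
The dual norm is $|g|_*=\|Pg\|_2+k^{1/2-1/q}\|P^\perp g\|_q$.

For $i=1,\dots,m$, the trial computes
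$$
h_i=\arg\min_{|h|\le\rho}\Big\{\eta\sum_{t<i}\langle\hat g_t,h\rangle+\omega(h)\Big\}. \tag{4}
$$
It calls the oracle at $x_i=v+h_i$, receives $g_i$, and truncates it to $\hat g_i=g_i\min\{1,B/\|g_i\|_\infty\}$.

Let $\bar x$ and $\bar g$ be the averages of the $x_i$ and the $\hat g_i$. The trial **passes**, with output $[\bar x]_s$, if
$$
\sum_{i=1}^m\|\hat g_i\|_\infty^2\le5jB^2,\qquad |\bar g|_*\le114\gamma\kappa\rho,\qquad \|\bar x-v\|_2\le\rho. \tag{5}
$$
Otherwise it **fails**.

Trials are arranged in levels with scales $r_\ell=2^{3-\ell}R$. Let $T$ be the first level with $r_T\le\varepsilon$. Let $J_*$ be the smallest power of two that is at least $\Lambda+\log(4/\delta)$.

> **Algorithm 1.** Set $v_0=[x_0]_s$, run $\mathrm{Certify}(T,J_*)$, and return $v_T$.
>
> $\mathrm{Certify}(\ell,J)$: if $\ell=0$, return. Otherwise, while no trial at level $\ell$ has passed with budget at least $J$:
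>
> 1. Choose the smallest power of two $j\ge J$ that exceeds every budget tried so far at level $\ell$.
> 2. Run $\mathrm{Certify}(\ell-1,\max\{1,j/2\})$.
> 3. Run $\mathrm{Trial}(v_{\ell-1},r_\ell,j)$. If it passes, store its output as $v_\ell$.

The record of past trials is shared by all calls. Step 2 is the repair mechanism. Before spending budget $j$ at some level, the algorithm requires that the center was certified with budget at least $j/2$. A large expense can then be caused by a wrong center only if a comparably unlikely error has occurred.

## 3 Theoretical analysis

**Notation.** A call at $x$ returns $g(x;z)$, where $z$ is a fresh independent draw. Put $G(x)=\mathbb Eg(x;z)$ and
$$
\Delta(x)=\langle G(x),x-x^*\rangle .
$$
Let $\lambda_1,\lambda_2,\dots$ be the nonzero singular values of $x^*$. For a vector these are the magnitudes of its nonzero entries. The letters $c$ and $C$ denote positive universal constants.

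### 3.1 Sketch of the general argument

We measure the difficulty of scale $r$ by
$$
b(r)=\frac1s\sum_{i:\ \lambda_i\le\tau}\frac{\lambda_i}{\tau},\qquad\text{where }\tau=\frac r{\sqrt s}.
$$
The argument has three steps. First, the difficulties are summable over the levels, and they control the distance to $x^*$ in the norm of a trial. Second, a trial with a good center needs only a budget of order $1+\Lambda b(r)$, and its verdict is wrong with probability at most $e^{-j}$. Third, wrong verdicts increase the total cost only in proportion to their own budgets.

The first step is deterministic.

**Lemma 1 (Summable difficulty).** *Let $x^*$ be $s$-sparse. Then $0\le b(r)\le1$ and $\sum_\ell b(r_\ell)\le2$. In $\mathrm{Trial}(v,r,j)$, with $d=\|v-x^*\|_2$,*
$$
|x^*-v|\le\max\Big\{d,\ \frac{d^2+r^2b(r)}{\rho}\Big\}.
$$
*If $j\ge\Lambda$, then $|x^*-v|\le d$.*

### 3.2 Conditions and results

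The learner knows $x_0,s,R,\sigma$ and $0<\kappa\le\nu$ such that the following hold.

- **A1.** $x^*$ is $s$-sparse and $\|x_0-x^*\|_2\le R$.
- **A2.** For all $x$, we have $\Delta(x)\ge0$ and $\|x-x^*\|_2^2\le\Delta(x)/\kappa+\gamma\|x-x^*\|_1^2/s$.
- **A3.** For all $x$, we have $\mathbb E\|g(x;z)\|_\infty^2\le\nu\Delta(x)+\sigma^2$.

If $G$ is the gradient of a convex risk $f$ minimized at $x^*$, then $\Delta(x)\ge f(x)-f(x^*)$. The setting of the introduction is thus included, as is the unconstrained case of [14], up to constant factors in the parameters. The $\ell_1$ term in A2 allows growth that holds only in approximately sparse directions.

**Lemma 2 (Reliability of a trial).** *Assume A1–A3, and fix any $s$-sparse $v$, any $r>0$ and any integer $j\ge1$. With probability at least $1-e^{-j}$, both of the following hold for $\mathrm{Trial}(v,r,j)$.*

*(a) If the trial passes, then*
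$$
\max\Big\{\|[\bar x]_s-x^*\|_2^2,\ \frac1{m\kappa}\sum_{i=1}^m\Delta(x_i)\Big\}\le2^{-10}\big(\rho^2+r^2b(r)\big).
$$

*(b) If $\|v-x^*\|_2\le\rho/2$ and $j\ge\Lambda\min\{1,4b(r)\}$, then the trial passes.*

Part (a) makes no assumption on the distance from $v$ to $x^*$. This is what keeps one wrong verdict from contaminating all later ones.

**Lemma 3 (Total budget).** *Assume A1–A3. Fix weights $\alpha_1,\dots,\alpha_T\in(0,1]$ with $\alpha_\ell\le\alpha_{\ell+1}\le2\alpha_\ell$. With probability at least $1-\delta/4$, Algorithm 1 terminates, and the largest budgets $J_\ell$ used at the levels satisfy*
$$
\sum_{\ell=1}^T\alpha_\ell J_\ell\le C\Big(\sum_{\ell=1}^T\alpha_\ell+\Lambda+\log\frac4\delta\Big).
$$

These lemmas give the main result.

**Theorem 4 (Upper bound).** *Assume A1–A3, $0<\varepsilon\le R$ and $0<\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 makes at most $Cn^*$ oracle calls, with $n^*$ as in (2), and returns an $s$-sparse point satisfying*
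$$
\|v_T-x^*\|_2\le\varepsilon .
$$
*If $G$ is the gradient of a convex $f$, then on the same event the average $\bar x$ of the last trial satisfies $f(\bar x)-f(x^*)\le\kappa\varepsilon^2$.*

**Remark 5 (Fixed number of calls).** Put $L=\Lambda+\log(1/\delta)$ and suppose $n\ge C(s\nu/\kappa)L$. Inverting (2) shows that $n$ calls suffice, with probability $1-\delta$, for error
$$
R\exp\Big(-\frac{c\kappa n}{s\nu}\Big)+\frac{C\sigma}{\kappa}\sqrt{\frac{sL}{n}} .
$$
In the corresponding bound of [14], the exponent is divided by $\log N\cdot\log(1/\delta)$, and the same product takes the place of $L$.

**Optimality.** No term of (2) can be improved.

**Theorem 6 (Lower bound).** *Work in $\mathbb R^N$ with $1\le s\le N$, $\nu\ge12\kappa$, $\sigma\ge0$, $0<\varepsilon\le cR$ and $0<\delta\le1/8$. Suppose a randomized algorithm makes at most $n$ adaptive oracle calls. If, for every problem satisfying A1–A3, its output is within $\varepsilon$ of $x^*$ with probability at least $1-\delta$, then $n\ge cn^*$. This holds even when it is known that $G(x)=\kappa(x-x^*)$.*

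Theorem 6 concerns the oracle class A1–A3. It does not preclude smaller sample sizes in particular models whose observations reveal more, such as exact linear measurements that are stored and reused.

## 4 Applications

### 4.1 Streaming generalized linear regression

Let $y=\varphi(\langle a,x^*\rangle)+\xi$, where $\|a\|_\infty\le1$, $\mathbb E[\xi a]=0$ and $\mathbb E\xi^2\le\varsigma^2$. Suppose the known link satisfies $0<\mu\le\varphi'\le1$, and that $\mathbb E\langle a,h\rangle^2\ge\kappa_0\|h\|_2^2$ for all $h$. Each observation supplies the oracle value
$$
g=(\varphi(\langle a,x\rangle)-y)\,a .
$$
Then A2 holds with $\kappa=\mu\kappa_0$. Since $(\varphi(t)-\varphi(t'))^2\le(\varphi(t)-\varphi(t'))(t-t')$, A3 holds with $\nu=2$ and $\sigma^2=2\varsigma^2$.

Remark 5 therefore applies, with each observation used once and then discarded. The noise may be heavy-tailed and may depend on the features. The same statement holds for low-rank trace regression, where $\|a\|_\infty$ is the operator norm.

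### 4.2 Underdetermined linear systems

**Corollary 7 (Row accesses).** *Let $A\in[-1,1]^{M\times N}$ satisfy*
$$
\tfrac12\|h\|_2\le\|Ah\|_2/\sqrt M\le2\|h\|_2
$$
*for all $h$ with at most $\lceil50s/\gamma\rceil$ nonzero entries. Let $y=Ax^*$ with $x^*$ $s$-sparse, and let $\varepsilon,\delta\in(0,1/2]$. With probability $1-\delta$, one can compute $\hat x$ with $\|\hat x-x^*\|_2\le\varepsilon\|x^*\|_2$ using*
$$
O\big(s(\Lambda+\log(1/\varepsilon)+\log(1/\delta))\big)
$$
*row accesses and $O(N)$ operations per access, after one reading of $y$.*

Matrices with independent entries uniform on $[-1,1]$ satisfy the hypothesis with high probability when $M=Cs\Lambda$ [3]. For $s\le N^{0.99}$ and $\varepsilon,\delta=N^{-O(1)}$, the total work is then that of a constant number of passes over $A$. The linear convergence guarantee of greedy pursuit [17] calls for order $\log(1/\varepsilon)$ passes.

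## 5 Concluding remarks

In sparse stochastic approximation, the costs of dimension, precision and confidence add, and (2) is the oracle complexity up to universal constants.

The constants in our procedure are very large, and we make no claim about its practical performance. It uses the parameters in A1–A3 and treats unconstrained problems only. We leave open whether the additive bound survives when A3 is weakened to a second-moment bound on each coordinate separately. Our stopping test relies on observing $\|g\|_\infty$, so that case appears to need a different certificate.

## A Technical appendix

### A.1 Preliminaries

We use the following standard facts.

**F1** [2]. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$, for both vectors and matrices.

**F2** [19]. If $\omega\ge0$ is $1$-strongly convex with respect to $\|\cdot\|_1$, then the iterates (4) satisfy, for all $|h|\le\rho$,
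$$
\sum_i\langle\hat g_i,h_i-h\rangle\le\frac{\omega(h)}\eta+\frac\eta2\sum_i\|\hat g_i\|_\infty^2 .
$$

**F3.** Let $Y_i\in[0,1]$ and $U_i\in[-1,1]$ be adapted finite sequences, and let $\mathbb E_i$ denote expectation given the past. Each of the following holds with probability at least $1-e^{-t}$:
$$
\sum\mathbb E_iY_i\le2\sum Y_i+2t,\qquad \sum Y_i\le2\sum\mathbb E_iY_i+t,\qquad \sum(\mathbb E_iU_i-U_i)\le\sum\mathbb E_iU_i^2+t .
$$
Indeed, the inequalities $e^{-y}\le1-y/2$, $e^y\le1+2y$ and $e^{-u}\le1-u+u^2$ on these ranges give exponential supermartingales, and Markov's inequality applies.

**F4** [7, 21]. Suppose a prior gives mass at most $e^{-K}$ to every $\varepsilon$-ball, and the data have mutual information $I$ with $x^*$. Then any estimate is $\varepsilon$-accurate with probability at most $(I+\log2)/K$. Also, the two error probabilities of a test between laws $P_0$ and $P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_0\|P_1)}$.

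**F5** [20, 21]. There is a set of $s$-sparse vectors in the unit ball of $\mathbb R^N$ with pairwise distances at least $c_1$ and cardinality at least $e^{c_1s\Lambda}$, where $c_1>0$ is universal.

**F6** [5]. If $Z$ is a real log-concave variable with $\mathbb EZ^2=t^2>0$, then $\mathbb P(|Z|\le ut)\le Cu$ for all $u>0$. With Markov's inequality for the upper tail, this gives $\mathbb E\big|\log(|Z|/t)\big|\le C$.

We also use $\|[x]_s-x^*\|_2\le2\|x-x^*\|_2$, which holds because $x^*$ is $s$-sparse.

### A.2 Proofs

**Proof of Lemma 1.** The sum defining $b(r)$ has at most $s$ terms, each at most one, so $b(r)\le1$. Put $\tau_\ell=r_\ell/\sqrt s$. For fixed $i$, the ratios $\lambda_i/\tau_\ell$ that do not exceed one form a geometric sequence with sum at most $2$. Hence $\sum_\ell b(r_\ell)\le2$.

Now fix a trial and put $\tau=r/\sqrt s$, so that $\rho=\tau\sqrt k$. Split the singular value decomposition as $x^*=USW^\top+x'$, where $S$ contains the singular values greater than $\tau$. Then $\|P^\perp x'\|_1\le\|x'\|_1=s\tau b(r)$.

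Since $US=x^*W$ and $(I-\Pi_L)v=0$,
$$
\|(I-\Pi_L)US\|_2=\|(I-\Pi_L)(x^*-v)W\|_2\le d .
$$
In the same way, $\|SW^\top(I-\Pi_R)\|_2\le d$. Hölder's inequality, applied to
$$
P^\perp(USW^\top)=\big[(I-\Pi_L)US\big]\,S^{-1}\,\big[SW^\top(I-\Pi_R)\big],
$$
bounds the $\|\cdot\|_1$ norm of this matrix by $d^2/\tau$. Writing $h=P^\perp x^*=P^\perp(x^*-v)$, we obtain
$$
\frac{\|h\|_1}{\sqrt k}\le\frac{s\tau b(r)+d^2/\tau}{\sqrt k}=\frac{r^2b(r)+d^2}{\rho}.
$$

Both $P$ and $P^\perp$ are orthogonal projections, so $\|P(x^*-v)\|_2\le d$ and $\|h\|_2\le d$. By interpolation,
$$
k^{1/q-1/2}\|h\|_p\le\big(\|h\|_1/\sqrt k\big)^{1-2/q}\|h\|_2^{2/q}\le\max\big\{\|h\|_1/\sqrt k,\ \|h\|_2\big\}.
$$
This proves the first bound. If $j\ge\Lambda$, then $k=s$. Since $h$ is $s$-sparse, $\|h\|_1/\sqrt k\le\|h\|_2\le d$, which proves the second. ∎

**Proof of Lemma 2.** Put $d=\|v-x^*\|_2$, $y=\rho+d$ and $\beta=r^2b(r)$. Define $u\ge0$, $w$ and $Z$ by
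$$
u^2=\frac1{m\kappa}\sum_i\Delta(x_i),\qquad w=\max\{u,\rho\},\qquad Z=\frac1{m\kappa}\sum_i\langle\hat g_i,x_i-x^*\rangle ,
$$
and let
$$
Q=\frac{\sum_i\|\hat g_i\|_\infty^2}{jB^2},\qquad \bar Q=\frac{\sum_i\mathbb E_i\|\hat g_i\|_\infty^2}{jB^2},\qquad \bar V=\frac{\sum_i\mathbb E_i\|g_i\|_\infty^2}{jB^2}.
$$

*Step 1: geometry.* Since $k\ge s/\Lambda$, we have $N/k\le\Lambda e^{\Lambda-1}\le e^q$. Hence $N^{1/q}\|P^\perp h\|_p\le e\sqrt k\,|h|$ for every $h$. As $Ph$ has rank at most $2s$,
$$
\|Ph\|_1\le\sqrt{2s}\,\|Ph\|_2,\qquad \|P^\perp h\|_1\le N^{1/q}\|P^\perp h\|_p .
$$
Using $k\le s$ and $k\Lambda\le js$, it follows that
$$
\|h\|_1\le5\sqrt s\,|h|,\qquad \omega(h)\le(2s+2e^2\Lambda k)|h|^2\le17js\,|h|^2 .
$$

By F1 and $(p-1)(q-1)=1$, the Bregman divergence of $\omega$ between two points differing by $h$ is at least
$$
2s\|Ph\|_2^2+N^{2/q}\|P^\perp h\|_p^2\ge\|Ph\|_1^2+\|P^\perp h\|_1^2\ge\tfrac12\|h\|_1^2 .
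$$
Thus F2 applies. Substituting (3) gives
$$
\frac1{m\kappa}\sum_i\langle\hat g_i,h_i-h\rangle\le\gamma\rho^2\Big(17+\frac Q2\Big)\qquad\text{for all }|h|\le\rho. \tag{6}
$$

Every query satisfies $\|x_i-x^*\|_1\le5\sqrt s\,\rho+\sqrt{2s}\,d\le D$, where $D=5\sqrt s\,y$. Let $d'=\|\bar x-x^*\|_2$. By A2 and Jensen's inequality,
$$
d'^2\le u^2+25\gamma y^2 . \tag{7}
$$

*Step 2: concentration.* By A3 and the choice of $m$,
$$
\sum_i\mathbb E_i\|g_i\|_\infty^2\le m(\nu\kappa u^2+\sigma^2)\le m\kappa^2w^2\Big(\frac\nu\kappa+\frac{\sigma^2}{\kappa^2\rho^2}\Big)\le\frac{\gamma^2\kappa^2m^2w^2}{js}.
$$
By the definition of $B$, this says that
$$
\bar Q\le\bar V\le w^2/\rho^2 . \tag{8}
$$

Apply F3 with $t=3j$, $Y_i=\|\hat g_i\|_\infty^2/B^2$ and $U_i=\langle\hat g_i,x_i-x^*\rangle/(DB)$. With probability at least $1-3e^{-3j}\ge1-e^{-j}$,
$$
\bar Q\le2Q+6,\qquad Q\le2\bar Q+3,\qquad \sum_i\langle\mathbb E_i\hat g_i-\hat g_i,x_i-x^*\rangle\le jDB(\bar Q+3). \tag{9}
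$$
We work on this event from now on.

We have $\mathbb P(\|g_i\|_\infty>B\mid\text{past})\le\mathbb E_i\|\hat g_i\|_\infty^2/B^2$. The Cauchy–Schwarz inequality therefore bounds the truncation bias:
$$
\|G(x_i)-\mathbb E_i\hat g_i\|_\infty\le\mathbb E_i\big[\|g_i\|_\infty\mathbf 1\{\|g_i\|_\infty>B\}\big]\le\frac1B\sqrt{\mathbb E_i\|g_i\|_\infty^2\ \mathbb E_i\|\hat g_i\|_\infty^2}.
$$
By Cauchy–Schwarz again, these biases sum to at most $jB\sqrt{\bar V\bar Q}$.

Note that $jDB/(m\kappa)=5\gamma\rho y$. Combining the bias bound with (8) and (9) gives
$$
u^2\le Z+5\gamma\rho y\Big(\sqrt{\bar V\bar Q}+\bar Q+3\Big)\le Z+\gamma y\Big(10w\sqrt{\bar Q}+15\rho\Big). \tag{10}
$$

*Step 3: part (a).* Suppose the trial passes. Then $Q\le5$, so $\bar Q\le16$ by (9). Use (6) with $h=0$, the second test in (5), and Lemma 1:
$$
Z\le20\gamma\rho^2+\frac{|\bar g|_*\,|x^*-v|}{\kappa}\le20\gamma\rho^2+114\gamma(dy+\beta).
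$$
Insert this in (10), using $w\le u+\rho$ and $20\rho^2+55\rho y\le114\rho y$:
$$
u^2\le114\gamma(y^2+\beta)+40\gamma yu .
$$
Since $40\gamma yu\le u^2/2+800\gamma^2y^2$, we get $u^2\le229\gamma(y^2+\beta)$. By (7), $d'^2\le254\gamma(y^2+\beta)$.

The third test in (5) gives $d\le d'+\rho$, so $y^2\le8\rho^2+2d'^2$. As $508\gamma\le1/2$, rearranging yields
$$
d'^2\le508\gamma(8\rho^2+\beta)\le2^{-12}(\rho^2+\beta).
$$
Hence $\|[\bar x]_s-x^*\|_2^2\le4d'^2\le2^{-10}(\rho^2+\beta)$. Moreover $y^2+\beta\le9(\rho^2+\beta)$, so $u^2\le2061\gamma(\rho^2+\beta)\le2^{-10}(\rho^2+\beta)$.

*Step 4: part (b).* Under its hypotheses, either $j\ge\Lambda$ or $\beta\le r^2j/(4\Lambda)=\rho^2/4$. In both cases Lemma 1 gives $|x^*-v|\le\rho/2$.

Choose $h'$ with $|h'|\le\rho/2$ and $\langle\bar g,h'\rangle=-\rho|\bar g|_*/2$, and apply (6) to $h=x^*-v+h'$. By (8) and (9), $Q\le5w^2/\rho^2$. Therefore
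$$
Z+\frac{\rho|\bar g|_*}{2\kappa}\le19.5\,\gamma w^2 .
$$
Combining this with (10), (8) and $y\le3\rho/2$,
$$
u^2+\frac{\rho|\bar g|_*}{2\kappa}\le(19.5+15+22.5)\,\gamma w^2=57\gamma w^2 .
$$
Since $57\gamma<1$, the case $u>\rho$ is impossible. So $w=\rho$, which gives $Q\le5$, $|\bar g|_*\le114\gamma\kappa\rho$ and $u^2\le57\gamma\rho^2$.

Finally, (7) gives $d'^2\le114\gamma\rho^2\le\rho^2/4$, so $\|\bar x-v\|_2\le d'+d\le\rho$. All three tests in (5) hold. ∎

**Proof of Lemma 3.** Say that a trial *errs* if (a) or (b) of Lemma 2 is violated. Let $X_\ell$ be the sum of the budgets of the erring trials at level $\ell$, with $X_0=0$. Put $\bar\alpha=\sum_\ell\alpha_\ell$.

*Step 1: errors have small total budget.* Each pair $(\ell,j)$ is tried at most once. Given the past, it errs with probability at most $e^{-j}$. The conditional expectation of $\exp(\frac12\alpha_\ell j\,\mathbf 1\{\text{it errs}\})$ is therefore at most
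$$
1+e^{-j}(e^{\alpha_\ell j/2}-1)\le1+\alpha_\ell e^{-j/2},
$$
by convexity and $\alpha_\ell\le1$. The sum of $e^{-j/2}$ over $j=1,2,4,\dots$ is less than $1.5$. Multiplying over trials, a supermartingale argument and monotone convergence give
$$
\mathbb E\exp\Big(\frac12\sum_\ell\alpha_\ell X_\ell\Big)\le e^{1.5\bar\alpha}.
$$
Thus, with probability at least $1-\delta/4$,
$$
\sum_\ell\alpha_\ell X_\ell\le3\bar\alpha+2\log(4/\delta). \tag{11}
$$

*Step 2: failures without errors.* Consider any finite initial part of the run. Let $J_\ell$ be the largest budget chosen so far at level $\ell$, or $0$ if there is none. Set $J_0=0$ and $J_{T+1}=2J_*$. Write $b_\ell=b(r_\ell)$ and define
$$
H_1=\Lambda,\qquad H_\ell=\Lambda(4b_\ell+b_{\ell-1})\quad(\ell\ge2).
$$
By Lemma 1, $\sum_\ell H_\ell\le11\Lambda$.

Suppose a trial $(\ell,j)$ fails, and that neither it nor the trial that produced its center errs. We claim that
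$$
j<J_{\ell-1}/64+H_\ell . \tag{12}
$$
For $\ell=1$, we have $\|v_0-x^*\|_2\le2R=r_1/2$, so part (b) forces $j<\Lambda$. For $\ell\ge2$, part (a) at the previous level gives
$$
\|v_{\ell-1}-x^*\|_2^2\le2^{-8}r_\ell^2\big(\min\{1,J_{\ell-1}/\Lambda\}+b_{\ell-1}\big).
$$
If (12) were false, the right side would be at most $\frac14r_\ell^2\min\{1,j/\Lambda\}=\rho^2/4$, and we would also have $j\ge4\Lambda b_\ell$. Part (b) would then make the trial pass. This proves (12).

*Step 3: a recursion for the budgets.* Consider the moment when $J_\ell$ was chosen. One possibility is that it equals the requested budget $J$, which is at most $\max\{1,J_{\ell+1}/2\}$.

Otherwise, $J_\ell/2\ge J$ had already been tried at level $\ell$. That trial failed, since the loop would not have continued after a pass. There are then three cases:

- That trial erred, and so $J_\ell\le2X_\ell$.
- Its center came from an erring trial. By step 2 of Certify, the latter had budget at least $J_\ell/4$, and so $J_\ell\le4X_{\ell-1}$.
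- Neither erred, and (12) gives $J_\ell\le J_{\ell-1}/32+2H_\ell$.

In every case,
$$
J_\ell\le1+\tfrac12J_{\ell+1}+\tfrac1{32}J_{\ell-1}+2H_\ell+2X_\ell+4X_{\ell-1}.
$$
Multiply by $\alpha_\ell$ and sum over $\ell$. With $S=\sum_{\ell=1}^T\alpha_\ell J_\ell$, the conditions on the weights give
$$
S\le\bar\alpha+\Big(\frac S2+J_*\Big)+\frac S{16}+22\Lambda+10\sum_\ell\alpha_\ell X_\ell .
$$
Together with (11) and $J_*\le2(\Lambda+\log(4/\delta))$, this proves the stated bound for every finite initial part of the run. Each loop iteration chooses a new pair $(\ell,j)$, and the budgets are bounded, so the run terminates. ∎

**Proof of Theorem 4.** We have $T\le4+\log_2(R/\varepsilon)$ and $r_T>\varepsilon/2$. Apply Lemma 3 twice, with $\alpha_\ell=1$ and with $\alpha_\ell=2^{\ell-T}$. With probability at least $1-\delta/2$, the algorithm terminates and
$$
\sum_\ell J_\ell\le C\Big(T+\Lambda+\log\frac1\delta\Big),\qquad \sum_\ell2^{\ell-T}J_\ell\le C\Big(\Lambda+\log\frac1\delta\Big). \tag{13}
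$$

By (3) and $\nu\ge\kappa$, trial $(\ell,j)$ makes at most
$$
\frac{2s}{\gamma^2}\Big(\frac{\nu j}\kappa+\frac{\sigma^2\max\{j,\Lambda\}}{\kappa^2r_\ell^2}\Big)
$$
calls. By induction down the levels, every budget at level $\ell$ is at least $2^{\ell-T}J_*\ge2^{\ell-T}\Lambda$. Hence
$$
\frac{\max\{j,\Lambda\}}{r_\ell^2}\le\frac{2^{T-\ell}j}{4^{T-\ell}r_T^2}=\frac{2^{\ell-T}j}{r_T^2}.
$$
The budgets at level $\ell$ are distinct powers of two, so they sum to at most $2J_\ell$. By (13), the total number of calls is at most $Cn^*$.

Every trial at level $T$ has budget at least $J_*$. The probability that one of them errs is thus at most $2e^{-J_*}\le\delta/2$. If none errs, Lemma 2(a) bounds both $\|v_T-x^*\|_2^2$ and $(m\kappa)^{-1}\sum_i\Delta(x_i)$ for the last trial by $2^{-9}r_T^2\le\varepsilon^2$. In the convex case, $f(\bar x)-f(x^*)\le m^{-1}\sum_i\Delta(x_i)$, which gives the final claim. ∎

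**Proof of Theorem 6.** Dividing the oracle by $\kappa$, we may take $\kappa=1$. Let $x_0=0$. Every oracle below has $G(x)=x-x^*$, so $\Delta(x)=\|x-x^*\|_2^2$ and A2 holds.

It suffices to bound $n$ below by a constant multiple of each of the five terms in (2). If $s\Lambda$ is below a universal constant, the terms containing $\Lambda$ are dominated by those containing $\log(1/\delta)$. We may therefore assume $s\Lambda$ is large when treating them. Let $\theta$ be the unit vector whose first $s$ entries equal $s^{-1/2}$.

*An oracle that reveals little per call.* We round to powers of two, as in [11]. For $U$ uniform on $[1,2]$ and $t\ne0$, let $K$ be the integer with $2^{K-1}U<|t|\le2^KU$. Put $\mathsf R_U(t)=\operatorname{sign}(t)2^K$, and $\mathsf R_U(0)=0$.

If $2^i<|t|\le2^{i+1}$, then $K=i+1$ with probability $|t|/2^i-1$, and $K=i$ otherwise. Thus $\mathbb E\,\mathsf R_U(t)=t$ and $|t|/2\le|\mathsf R_U(t)|\le2|t|$.

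Independently of $U$ and of each other, let $a$ be uniform on $[-\sqrt3,\sqrt3]^N$ and let $\zeta$ be Bernoulli with mean $\pi=12/\nu$. Define
$$
g=\frac\zeta\pi\,\mathsf R_U(\langle a,x-x^*\rangle)\,a .
$$
Then $\mathbb Eg=x-x^*$ and $\mathbb E\|g\|_\infty^2\le12\Delta(x)/\pi=\nu\Delta(x)$, so A3 holds.

Reveal $a$, $U$ and $\zeta$ to the algorithm, along with the rounded value when $\zeta=1$. Include the algorithm's own randomness in the past. By the chain rule, the mutual information between $x^*$ and the transcript satisfies
$$
I\le\pi\sum_{i=1}^n\operatorname{Ent}\big(\mathsf R_{U_i}(\langle a_i,x_i-x^*\rangle)\ \big|\ \text{past},a_i,U_i\big), \tag{14}
$$
where Ent is Shannon entropy. We will use the fact that an integer variable with bounded mean distance from some fixed number has bounded entropy.

*The term $s\nu\log(R/\varepsilon)$.* Draw $x^*$ uniformly from the ball of radius $R$ in the first $s$ coordinates. The level sets of $\mathsf R_U$ are intervals, so the posterior is always uniform on a convex set. Given the past, $a_i$ and $U_i$, the variable $\langle a_i,x_i-x^*\rangle$ is therefore log-concave.

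By F6, its rounded exponent $K$ has bounded entropy, and the sign adds at most $\log2$. Hence (14) gives $I\le Cn/\nu$. Every $\varepsilon$-ball has prior mass at most $(\varepsilon/R)^s$, so F4 yields $n\ge cs\nu\log(R/\varepsilon)$.

*The term $s\nu\Lambda$.* Draw $x^*$ uniformly from the set in F5, scaled by $R$. For a given query $x$, all but at most one point of this set lie at distance at least $c_1R/2$ from $x$. Their distances from $x$ differ by at most $2R$. So $K_0=\lfloor\log_2\|x-x^*\|_2\rfloor$ takes at most $C$ values, possibly including $-\infty$, in which case the rounded value is zero.

Given the past and $x^*$, the variable $\langle a,x-x^*\rangle$ is log-concave with second moment $\|x-x^*\|_2^2$. By F6, $\mathbb E[|K-K_0|\mid\text{past},K_0]\le C$ when $K_0$ is finite. The rounded value thus has bounded entropy given the past. Further conditioning cannot increase entropy, so (14) again gives $I\le Cn/\nu$. Since $c_1R>2\varepsilon$, F4 yields $n\ge cs\nu\Lambda$.

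*The term $s\nu\log(1/\delta)$.* Take $x^*=\pm R\theta$. Let $\zeta$ be Bernoulli with mean $\pi=2/(s\nu)$, and put
$$
g=x-\langle\theta,x\rangle\theta+\frac\zeta\pi\langle\theta,x-x^*\rangle\theta .
$$
Then
$$
\mathbb E\|g\|_\infty^2\le2\|x-\langle\theta,x\rangle\theta\|_2^2+\frac{2\langle\theta,x-x^*\rangle^2}{\pi s}\le\nu\Delta(x).
$$
With probability $(1-\pi)^n$, all the $\zeta_i$ vanish and the transcript does not depend on the sign of $x^*$. Hence $2\delta\ge(1-\pi)^n$, and $n\ge cs\nu\log(1/\delta)$.

*The terms containing $\sigma$.* We may assume $\sigma\ge C\varepsilon$ for a large $C$, since otherwise these terms are dominated by the previous ones. Take $g=x-z$, where $\mathbb Ez=x^*$ and $\|z\|_\infty\le\sigma/2$. When $\|x^*\|_\infty\le\sigma/5$, we have $\mathbb E\|g\|_\infty^2\le2\Delta(x)+\sigma^2$, so A3 holds. Each call reveals only an independent copy of $z$.

First draw $x^*$ uniformly from the set in F5, scaled by $3\varepsilon/c_1$. Let $z$ have independent coordinates in $\{\pm\sigma/2\}$. Its divergence from the uniform law on this cube is at most $4\|x^*\|_2^2/\sigma^2$. Thus $I\le Cn\varepsilon^2/\sigma^2$, and F4 gives $n\ge cs\sigma^2\Lambda/\varepsilon^2$.

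Next take $x^*=\pm2\varepsilon\theta$ and $z=\xi\sqrt s\,\theta$, where $\xi\in\{\pm\sigma/2\}$ has mean $\pm2\varepsilon/\sqrt s$. The divergence between the two laws of $z$ is at most $C\varepsilon^2/(s\sigma^2)$. The testing bound in F4 gives $n\ge cs\sigma^2\log(1/\delta)/\varepsilon^2$. ∎

**Proof of Corollary 7.** If $y=0$, then $x^*=0$. Otherwise, draw a uniformly random row $a_i$ and use $g=(\langle a_i,x\rangle-y_i)a_i$. With $h=x-x^*$, we have $\Delta(x)=\|Ah\|_2^2/M$. So A3 holds with $\nu=1$ and $\sigma=0$.

Put $t=\lceil50s/\gamma\rceil$. Split $h$ into blocks $h^0,h^1,\dots$ of $t$ entries in decreasing order of magnitude. Then $\sum_{i\ge1}\|h^i\|_2\le\|h\|_1/\sqrt t$. The hypothesis on $A$ gives
$$
\|h^0\|_2\le2\|Ah^0\|_2/\sqrt M\le2\sqrt{\Delta(x)}+4\|h\|_1/\sqrt t .
$$
Hence $\|h\|_2\le2\sqrt{\Delta(x)}+5\|h\|_1/\sqrt t$, and so $\|h\|_2^2\le8\Delta(x)+50\|h\|_1^2/t$. This is A2 with $\kappa=1/8$.

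Finally, $R=2\|y\|_2/\sqrt M$ lies between $\|x^*\|_2$ and $4\|x^*\|_2$. Apply Theorem 4 with $x_0=0$ and target accuracy $\varepsilon R/4$. The cost per call is given in A.3. ∎

### A.3 Computational methods

Problem (4) separates into a problem in $Ph$ and a problem in $P^\perp h$. Each minimizes a linear function plus a multiple of a squared norm, over a ball of that same norm. The minimizing direction is given by the duality map, and its length solves a scalar quadratic problem on an interval.

Concretely, let $z=-\sum_{t<i}\hat g_t$. The first direction is proportional to $Pz$. The second is obtained by raising the singular values of $P^\perp z$ to the power $q-1$.

For vectors, each step and each test (5) takes $O(N)$ arithmetic operations and real powers. For matrices, it takes a constant number of singular value decompositions. Besides the running sums of the current trial, the algorithm stores only one sparse center and two budgets per level. In the vector case this is $O(N+sT)$ numbers.
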